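\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\Ps}{\mathcal P^{sub}}
\newcommand{\one}{\mathbf 1}

\title{Discrete time mean-field games of stopping with finite common noise: equilibria from Brouwer's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumitrescu, Leutscher and Tankov proved that mean-field games of optimal stopping with finitely many dates, a compact state space and a finite-valued common noise have equilibria in the linear programming sense. They assume continuous kernels and rewards, and use the Kakutani--Fan--Glicksberg theorem. We give a short, self-contained proof, for one or several populations, which uses no set-valued map and no fixed point theorem other than Brouwer's. Admissible measures are dominated by the law of the unstopped chain, so one can work with their densities, apply Brouwer's theorem to a projected gradient step, and take one weak limit. The kernels need not be continuous, and the rewards need only be bounded, Borel in the state and continuous in the measure. We also give short proofs of the representation by randomized stopping times and, for jointly continuous rewards, an autonomous common noise and conditionally i.i.d.\ players, of the approximate Nash property in the $N$-player game.
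\end{abstract}

\noindent\textbf{Key words}: mean-field games, optimal stopping, common noise, linear programming, variational inequality

\medskip
\noindent\textbf{MSC Classification}: 91A16, 91A55, 60G40

\section{Introduction}

In a market with many producers, the best moment to enter or to leave depends on what the others do, and on shocks, such as changes in the carbon price, that hit everyone at once. Dumitrescu, Leutscher and Tankov \cite{DLT} model this by a mean-field game (MFG) of optimal stopping. The game has finitely many dates, a compact state space, and a common noise which takes finitely many values but need not be Markovian.

Their main theorem says that, for continuous transition kernels and rewards, the linear programming (LP) formulation of this game has a Nash equilibrium \cite[Theorems 2.13 and 2.22]{DLT}. Their proof first derives the compactness of the set of admissible measures from the continuity of the kernels. It then obtains the joint continuity of the reward functional from \cite[Lemma F.1]{DLT21}, and deduces that the best response correspondence has nonempty convex values and a closed graph. It ends with the Kakutani--Fan--Glicksberg theorem in a locally convex space of signed measures.

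The purpose of this note is to prove the same theorem with much less. The LP constraint says only that the mass arriving at each date splits into a part that stops and a part that continues. Admissible measures therefore lie below the law of the unstopped chain, and their densities form a bounded convex set in a Hilbert space. Weak convergence of densities gives convergence against \emph{every bounded Borel function}, and this one fact passes both the constraint and the rewards to the limit. It remains to apply Brouwer's theorem to an explicit map on a polytope and to let the polytope grow.

The whole existence proof consists of Lemma \ref{balance} and the three steps of Theorem \ref{existence}. It involves no best response correspondence and no infinite-dimensional fixed point theorem. It also covers arbitrary Borel kernels, and bounded rewards that are Borel in the state and continuous in the measure. The topological input cannot be reduced further, since the theorem of \cite{DLT} implies Brouwer's theorem in a few lines (Remark \ref{converse}).

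We also reprove the two results that accompany the existence theorem in \cite{DLT}. The representation of admissible measures by randomized stopping times is obtained there from Snell envelopes, compactness on a canonical space and a separation theorem \cite[Appendix A]{DLT}. Here it takes one Radon--Nikodym derivative per date. The approximate Nash property, for jointly continuous rewards, an autonomous common noise and conditionally i.i.d.\ players, follows from a variance bound in place of de Finetti's theorem.

\paragraph{Literature review} The LP approach to MFGs of stopping was introduced by Bouveret, Dumitrescu and Tankov \cite{BDT} and developed in \cite{DLT21,DLT}. All three papers use the Kakutani--Fan--Glicksberg theorem. Randomized equilibria in continuous time have since been studied with common noise in \cite{FP} and through entropy regularization in \cite{DDFX}. The work closest to our choice of topology is that of Cosso, D'Andolfi and Dumitrescu \cite{CDD}. They equip survival processes with the weak topology of a Hilbert space, in the spirit of Baxter and Chacon \cite{BC}, and then apply the Kakutani--Fan--Glicksberg theorem.

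Each device used below has a precedent. Domination by the law of the unstopped process appears, for diffusions, in \cite[Corollary 3.4]{BDT}. Mean-field equilibria are written as variational inequalities over occupation measures in \cite{BEVZ}, for algorithmic purposes. Steps 2 and 3 of our proof are the classical method for solving variational inequalities \cite{HS,Brezis,KS}, which we reproduce in full. Recovering a Markov policy as a ratio of occupation measures is standard for Markov decision processes \cite{Altman}; see \cite{GHZ} for MFGs and \cite{Sokolov} for stopping in continuous time. The variance bound is the usual route to approximate Nash equilibria. Our contribution is to notice that domination puts the game of \cite{DLT} directly within reach of these elementary arguments.

Section \ref{main} describes the game, proves existence, and then treats $N$ players and several populations. The representation theorem, which the existence proof does not use, is proved in the Appendix.

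\paragraph{Notation.} We write $\Ps(E)$ for the Borel subprobability measures on a compact metric space $E$, with the topology of weak convergence. For a measure $m$ and a kernel $\pi$, we set $m\pi(B)=\int\pi(y,B)\,m(dy)$. Besides basic measure theory, the existence proof uses three textbook facts.
\begin{enumerate}[(F1)]
\item A continuous map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point (Brouwer).
\item The nearest point projection $P$ onto a nonempty closed convex subset $C$ of a real Hilbert space is continuous, and $\langle y-Py,w-Py\rangle\le0$ for all $y$ and all $w\in C$.
\item A bounded sequence in a Hilbert space has a weakly convergent subsequence.
\end{enumerate}

\section{Discrete time optimal stopping MFGs with finite common noise}\label{main}

\subsection{Probabilistic set-up}

Fix $I=\{0,\dots,T\}$, a compact metric space $E$ and a nonempty compact set $D\subset E$. A filtered probability space $(\Omega,\mathcal F,\mathbb F,\PP)$ carries an adapted state process $X$ with values in $E$, and an adapted common noise $Z$ with values in a finite set. An agent is absorbed at $\tau_D=\inf\{t\in I:X_t\notin D\}$, where $\inf\emptyset=\infty$.

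As in \cite{DLT}, the history $(Z_0,\dots,Z_t)$ is coded by a variable $U_t$ with values in a finite set $W$, so that $\sigma(U_t)=\sigma(Z_0,\dots,Z_t)$. Put
\[
S=E\times W,\qquad S_D=D\times W,\qquad Y_t=(X_t,U_t).
\]
Let $\lambda_t$ be the law of $Y_t$, let $p_t(u)=\PP(U_t=u)$, and let $\Omega_t=\{u\in W:p_t(u)>0\}$. The running and terminal rewards are functions
\[
f_t:S_D\times\Ps(D)\to\mathbb R\quad(t<T),\qquad g_t:S\times\Ps(E)\to\mathbb R\quad(t\le T).
\]

\begin{assumption}\label{A1}\leavevmode
\begin{enumerate}[(1)]
\item $Y$ is an $\mathbb F$-Markov chain with Borel transition kernels $\pi_1,\dots,\pi_T$, and $\lambda_0(S_D)=1$.
\item The rewards are bounded, Borel in $(x,u)$ for each fixed measure, and continuous in the measure for each fixed $(x,u)$.
\end{enumerate}
\end{assumption}

\begin{remark}
Assumption 1 of \cite{DLT} consists of (1) and three further conditions: the kernels are continuous, $\pi_t(x,u;E\times\{u'\})$ does not depend on $x$, and the rewards are jointly continuous. The last condition implies (2), because the rewards are defined on compact spaces. Hence every game covered there is covered here.
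\end{remark}

\subsection{Linear programming formulation}

We recall Definitions 2.5--2.7 of \cite{DLT}. Given the history $u$, the measure $\mu_t(u)$ describes the agents who leave at date $t$, and $m_t(u)$ those who stay. Consider families $v=(\mu,m)$ with
\begin{equation}\label{families}
\mu_t(u)\in\Ps(E)\quad(t\le T,\ u\in\Omega_t),\qquad m_t(u)\in\Ps(D)\quad(t<T,\ u\in\Omega_t).
\end{equation}
We identify $(\mu_t(u))_{u\in\Omega_t}$ with the measure $\mu_t$ on $S$ that is carried by $E\times\Omega_t$ and satisfies $\mu_t(B\times\{u\})=p_t(u)\mu_t(u)(B)$. We do the same for $m_t$, which is then carried by $S_D$, and we set $m_T=0$.

\begin{definition}[\textit{Admissible measures}]
The set $\cR$ consists of the families \eqref{families} such that, for all continuous functions $\varphi_0,\dots,\varphi_T$ on $S$,
\begin{equation}\label{LP}
\sum_{t=0}^T\int\varphi_t\,d\mu_t=\int\varphi_0\,d\lambda_0+\sum_{t=0}^{T-1}\iint\big[\varphi_{t+1}(y')-\varphi_t(y)\big]\,\pi_{t+1}(y,dy')\,m_t(dy).
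\end{equation}
\end{definition}

\begin{definition}[\textit{Equilibrium}]
For $\bar v=(\bar\mu,\bar m)$ and $v=(\mu,m)$ in $\cR$, set
\begin{equation}\label{Gamma}
\Gamma[\bar v](v)=\sum_{t=0}^T\int g_t\big(x,u,\bar\mu_t(u)\big)\,\mu_t(dx,du)+\sum_{t=0}^{T-1}\int f_t\big(x,u,\bar m_t(u)\big)\,m_t(dx,du).
\end{equation}
An \emph{LP MFG Nash equilibrium} is a point $v^\star\in\cR$ such that $\Gamma[v^\star](w)\le\Gamma[v^\star](v^\star)$ for every $w\in\cR$.
\end{definition}

\begin{lemma}[\textit{Mass balance}]\label{balance}
Under Assumption \ref{A1}(1), $\cR$ is the set of all families $(\mu_t,m_t)_{t\in I}$ of finite nonnegative measures on $S$ such that each $m_t$ is carried by $S_D$, $m_T=0$, and
\begin{equation}\label{flow}
\mu_0+m_0=\lambda_0,\qquad \mu_t+m_t=m_{t-1}\pi_t\quad(1\le t\le T).
\end{equation}
Every such family satisfies $\mu_t+m_t\le\lambda_t$ for all $t$.
\end{lemma}

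\begin{proof}
Equation \eqref{LP} can be rearranged as
\[
\sum_{t=0}^T\int\varphi_t\,d(\mu_t+m_t)=\int\varphi_0\,d\lambda_0+\sum_{t=1}^T\int\varphi_t\,d(m_{t-1}\pi_t).
\]
Since the $\varphi_t$ are arbitrary continuous functions, this is equivalent to \eqref{flow}. For a nonnegative solution of \eqref{flow}, induction gives $\mu_t+m_t=m_{t-1}\pi_t\le\lambda_{t-1}\pi_t=\lambda_t$. In particular $\mu_t$ and $m_t$ give mass at most $p_t(u)$ to $E\times\{u\}$, so they do come from a family \eqref{families}.
\end{proof}

To describe the probabilistic meaning of $\cR$, call an adapted process $q$ a \emph{survival process} if, almost surely, $1=:q_{-1}\ge q_0\ge\dots\ge q_T=0$ and $q_t=0$ on $\{X_t\notin D\}$. For example, an $I$-valued stopping time $\tau$ gives $q_t=\one_{t<\tau\wedge\tau_D}$. The occupation measures $v^q=(\mu^q,m^q)$ of $q$ are defined, for Borel $B\subset S$, by
\[
m^q_t(B)=\E\big[q_t\one_B(Y_t)\big],\qquad \mu^q_t(B)=\E\big[(q_{t-1}-q_t)\one_B(Y_t)\big].
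\]
The next statement, proved in the Appendix, contains \cite[Theorem 2.8]{DLT}.

\begin{theorem}[\textit{Representation}]\label{representation}
Suppose that Assumption \ref{A1}(1) holds.
\begin{enumerate}[(i)]
\item For every survival process $q$, we have $v^q\in\cR$.
\item Every $v\in\cR$ equals $v^q$ for a survival process of the form $q_t=\prod_{s\le t}a_s(Y_s)$, with Borel functions $a_s:S\to[0,1]$.
\item Let $(\mu,m)\in\cR$. There is a complete probability space with a complete filtration, on which $Y$ is a Markov chain with initial law $\lambda_0$ and kernels $\pi_t$, and which carries a stopping time $\tau\le T\wedge\tau_D$ such that, for $u\in\Omega_t$,
\[
m_t(u)=\overline\PP(X_t\in\cdot\,,\ t<\tau\mid U_t=u),\qquad \mu_t(u)=\overline\PP(X_t\in\cdot\,,\ \tau=t\mid U_t=u).
\]
\end{enumerate}
\end{theorem}

\subsection{Existence of LP MFG Nash equilibria}

\begin{theorem}\label{existence}
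Under Assumption \ref{A1}, the game has at least one LP MFG Nash equilibrium.
\end{theorem}

\begin{proof}
\textit{Step 1: densities.} By Lemma \ref{balance}, the measures $\mu_t$ and $m_t$ of any $v\in\cR$ have densities with values in $[0,1]$ with respect to $\lambda_t$. Identifying measures with densities, we view $\cR$ as a bounded convex subset of the separable Hilbert space
\[
\cH=\bigoplus_{t\le T}L^2(S,\lambda_t)\ \oplus\ \bigoplus_{t<T}L^2(S_D,\lambda_t).
\]
It is nonempty: take $\mu_0=\lambda_0$ and all other measures zero. For $v=(\mu,m)\in\cR$, let $G(v)\in\cH$ have the components $(x,u)\mapsto g_t(x,u,\mu_t(u))$ and $(x,u)\mapsto f_t(x,u,m_t(u))$. These are defined for $u\in\Omega_t$, hence $\lambda_t$-almost everywhere. Then $\Gamma[v](w)=\langle G(v),w\rangle$. We claim that
\begin{equation}\label{key}
v^n\in\cR\ \text{ and }\ v^n\to v\text{ weakly in }\cH\quad\Longrightarrow\quad v\in\cR\ \text{ and }\ \|G(v^n)-G(v)\|\to0.
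\end{equation}
Indeed, weak convergence in $\cH$ gives $\int\psi\,d\mu^n_t\to\int\psi\,d\mu_t$ and $\int\psi\,dm^n_t\to\int\psi\,dm_t$ for every bounded Borel $\psi$. Taking for $\psi$ the functions $\one_B$ and $\pi_{t+1}(\cdot,B)$ shows that nonnegativity and \eqref{flow} pass to the limit, so $v\in\cR$. Taking $\psi(x,u')=h(x)\one_{u'=u}$ with $h$ continuous shows that $\mu^n_t(u)\to\mu_t(u)$ and $m^n_t(u)\to m_t(u)$ for $u\in\Omega_t$. By Assumption \ref{A1}(2), $G(v^n)\to G(v)$ almost everywhere and boundedly, hence in norm.

\smallskip
\textit{Step 2: Brouwer's theorem.} Let $w_1,w_2,\dots$ be norm dense in $\cR$. Let $\cR_n\subset\cR$ be the convex hull of $w_1,\dots,w_n$, and let $P_n$ be the projection onto $\cR_n$. The map
\[
v\longmapsto P_n\big(v+G(v)\big)
\]
sends the polytope $\cR_n$ to itself, and it is continuous by \eqref{key}. By (F1) it has a fixed point $v^n$. Then (F2), with $y=v^n+G(v^n)$, gives
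\begin{equation}\label{finite}
\langle G(v^n),w_i-v^n\rangle\le0\qquad\text{for all }i\le n.
\end{equation}

\smallskip
\textit{Step 3: the limit.} By (F3), a subsequence of $(v^n)$ converges weakly to some $v^\star$. By \eqref{key}, $v^\star\in\cR$ and $G(v^n)\to G(v^\star)$ in norm along this subsequence. So \eqref{finite} gives $\langle G(v^\star),w_i-v^\star\rangle\le0$ for every $i$. Since the $w_i$ are dense, $\Gamma[v^\star](w)\le\Gamma[v^\star](v^\star)$ for every $w\in\cR$.
\end{proof}

\begin{remark}
If $E$ is finite, as the state spaces are in the electricity model of \cite{DLT}, then $\cR$ is a compact convex set of finite dimension. Step 2, applied to $\cR$ itself, then finishes the proof.
\end{remark}

\begin{remark}[\textit{The theorem implies Brouwer's}]\label{converse}
Let $h:[0,1]^n\to[0,1]^n$ be continuous. Take $T=1$, $E=D=\{1,\dots,n\}$, a constant $Z$, and $X_1=X_0$ uniformly distributed. Set $y_i(m)=\min\{1,n\,m(\{i\})\}$ and
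\[
g_0=g_1=0,\qquad f_0(i,u,m)=h_i(y(m))-y_i(m).
\]
All the hypotheses of \cite{DLT} hold. As $(\mu,m)$ runs through $\cR$, the vector $y(m_0)$ runs through the whole cube. An equilibrium thus yields a point $y$ with $\langle h(y)-y,y'-y\rangle\le0$ for all $y'\in[0,1]^n$. The choice $y'=h(y)$ gives $h(y)=y$.
\end{remark}

\subsection{Approximate equilibria in the $N$-player game}

We now work on a complete probability space with complete filtrations $\mathbb F^N$, $N\ge1$. It carries the history $U$ of a common noise and state processes $X^1,X^2,\dots$ The following hypotheses are those of \cite[Theorem 2.17]{DLT}, without the continuity of the kernels.

\begin{assumption}\label{A2}\leavevmode
\begin{enumerate}[(1)]
\item Assumption \ref{A1} holds and the rewards are jointly continuous. The common noise is autonomous: $\pi_t(x,u;E\times\{u'\})$ does not depend on $x$.
\item For $n\le N$, the process $Y^n=(X^n,U)$ is an $\mathbb F^N$-Markov chain with initial law $\lambda_0$ and kernels $\pi_t$.
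\item Conditionally on $U$, the paths $X^1,X^2,\dots$ are i.i.d.
\end{enumerate}
\end{assumption}

A strategy of player $n$ is a survival process $q^n$ for $Y^n$ in the filtration $\mathbb F^N$. A profile $\mathbf q=(q^1,\dots,q^N)$ has the empirical measures and payoffs
\[
m^N_t=\frac1N\sum_{n=1}^Nq^n_t\,\delta_{X^n_t},\qquad \mu^N_t=\frac1N\sum_{n=1}^N(q^n_{t-1}-q^n_t)\,\delta_{X^n_t},
\]
\[
J^N_n(\mathbf q)=\E\Big[\sum_{t<T}q^n_t\,f_t(Y^n_t,m^N_t)+\sum_{t\le T}(q^n_{t-1}-q^n_t)\,g_t(Y^n_t,\mu^N_t)\Big].
\]
A randomized stopping time $\kappa$ in the sense of \cite{DLT} corresponds to $q^n_t=\kappa(\{t+1,\dots,T\})\one_{t<\tau^n_D}$, where $\tau_D^n$ is the absorption time of $X^n$.\footnote{Thus a player who stops or is absorbed at date $t$ is counted in $\mu^N_t$ and receives $g_t$. This is the convention of \cite[Remark 2.15]{DLT} and of the mean-field game. The formulas printed just before that remark, read literally, treat exits differently; we follow the remark.}

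Let $v^\star=(\mu^\star,m^\star)$ be an equilibrium. A \emph{rule for $v^\star$} is a family of Borel functions $r_t:S^{t+1}\to[0,1]$ such that $r_t(Y_0,\dots,Y_t)$ is a survival process with occupation measures $v^\star$. Theorem \ref{representation}(ii) provides one. The kernel $\kappa^\star$ used in \cite{DLT} also defines one, after modification on a null set.

\begin{theorem}
Let Assumption \ref{A2} hold, let $r$ be a rule for an equilibrium $v^\star$, and put $q^n_t=r_t(Y^n_0,\dots,Y^n_t)$. For each $\varepsilon>0$ and all large enough $N$, no player can gain more than $\varepsilon$ by deviating alone from $(q^1,\dots,q^N)$.
\end{theorem}

\begin{proof}
\textit{Step 1: a variance bound.} By autonomy, $U$ is an $\mathbb F^N$-Markov chain, so $\PP(U_T=u\mid\mathcal F^N_t)$ is a function of $U_t$. Hence, for bounded $\mathcal F^N_t$-measurable $\zeta$, the expectation $\E[\zeta\one_{U_T=u}]$ does not change when $\zeta$ is replaced by $\E[\zeta\mid U_t]$. Since $\sigma(U)=\sigma(U_T)$, this gives $\E[\zeta\mid U]=\E[\zeta\mid U_t]$.

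Let $(\psi_j)_{j\ge1}$ be dense in the unit ball of $C(E)$. The distance
\[
d(\nu,\nu')=\sum_{j\ge1}2^{-j}\Big|\int\psi_j\,d(\nu-\nu')\Big|
\]
metrizes the compact spaces $\Ps(E)$ and $\Ps(D)$. Given $U$, the variables $q^n_t\psi_j(X^n_t)$, $n\le N$, are i.i.d.\ and bounded by $1$ in absolute value. By the previous paragraph their conditional mean is $\int\psi_j\,dm^\star_t(U_t)$. Their average has conditional variance at most $1/N$. The same reasoning applies with $q^n_{t-1}-q^n_t$ in place of $q^n_t$, so
\begin{equation}\label{variance}
\E\,d\big(m^N_t,m^\star_t(U_t)\big)\le N^{-1/2},\qquad \E\,d\big(\mu^N_t,\mu^\star_t(U_t)\big)\le N^{-1/2}.
\end{equation}

\smallskip
\textit{Step 2: deviations.} Fix $\eta>0$. The rewards are bounded and uniformly continuous. So there is a constant $C$ such that replacing $\nu$ by $\nu'$ changes any value of $f_t$ or $g_t$ by at most $\eta+Cd(\nu,\nu')$.

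Suppose player $n$ switches to any strategy $q$. This moves each empirical measure by at most $1/N$ for the distance $d$. Moreover, replacing the empirical measures by $m^\star_t(U_t)$ and $\mu^\star_t(U_t)$ turns the payoff of this player into $\Gamma[v^\star](v^q)$. The payoff has $2T+1$ terms, with weights in $[0,1]$, so \eqref{variance} yields
\[
\big|J^N_n(q,\mathbf q^{-n})-\Gamma[v^\star](v^q)\big|\le\delta:=(2T+1)\big(\eta+2CN^{-1/2}\big).
\]
Now $v^q\in\cR$ by Theorem \ref{representation}(i) applied to $Y^n$, and $v^{q^n}=v^\star$. Using the estimate for both $q$ and $q^n$, we get
\[
J^N_n(q,\mathbf q^{-n})\le\Gamma[v^\star](v^q)+\delta\le\Gamma[v^\star](v^\star)+\delta\le J^N_n(\mathbf q)+2\delta.
\]
Taking $\eta$ small and then $N$ large makes $2\delta\le\varepsilon$.
\end{proof}

\subsection{Extension to several populations}

Consider $K$ populations with the same common noise. Population $k$ has its own compact spaces $D_k\subset E_k$, its own state process $X^k$, and hence its own admissible set $\cR^k$. Its rewards are functions
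\[
f^k_t:D_k\times W\times\prod_{i=1}^K\Ps(D_i)\to\mathbb R,\qquad g^k_t:E_k\times W\times\prod_{i=1}^K\Ps(E_i)\to\mathbb R.
\]
For $\mathbf v\in\prod_i\cR^i$ and $w\in\cR^k$, define $\Gamma_k[\mathbf v](w)$ by \eqref{Gamma}, with $f^k_t$ and $g^k_t$ evaluated at the $K$-tuples of conditional measures of $\mathbf v$. The following statement contains \cite[Theorem 2.22]{DLT}, which is applied there, with $K=2$, to the electricity market.

\begin{theorem}
Suppose that each $(X^k,U)$ satisfies Assumption \ref{A1}(1), and that the rewards are bounded, Borel in $(x,u)$ and continuous in the $K$-tuple of measures. Then there is $\mathbf v^\star=(v^{1,\star},\dots,v^{K,\star})\in\prod_k\cR^k$ such that $\Gamma_k[\mathbf v^\star](w)\le\Gamma_k[\mathbf v^\star](v^{k,\star})$ for all $k$ and all $w\in\cR^k$.
\end{theorem}

\begin{proof}
As in Step 1 of Theorem \ref{existence}, embed $\cR^k$ in its Hilbert space $\cH^k$ and write $\Gamma_k[\mathbf v](w)=\langle G^k(\mathbf v),w\rangle$. Put $\cH=\bigoplus_k\cH^k$, $\cR=\prod_k\cR^k$ and $G=(G^1,\dots,G^K)$. If a sequence in $\cR$ converges weakly, Step 1 applied to each component shows that the limit lies in $\cR$ and that all the conditional measures converge. So \eqref{key} holds, again by bounded convergence.

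Steps 2 and 3 use only \eqref{key} and the fact that $\cR$ is a nonempty bounded convex subset of a separable Hilbert space. They give $\mathbf v^\star\in\cR$ with $\langle G(\mathbf v^\star),\mathbf w-\mathbf v^\star\rangle\le0$ for all $\mathbf w\in\cR$. To conclude, let $\mathbf w$ differ from $\mathbf v^\star$ in the $k$-th component only.
\end{proof}

\appendix
\section{Representation by randomized stopping times}

\begin{proof}[Proof of Theorem \ref{representation}]
(i) The measures $\mu^q_t$ and $m^q_t$ are nonnegative, $m^q_t$ is carried by $S_D$, $m^q_T=0$, and $\mu^q_0+m^q_0=\lambda_0$. For $t\ge1$, the Markov property gives
\[
(\mu^q_t+m^q_t)(B)=\E\big[q_{t-1}\one_B(Y_t)\big]=\E\big[q_{t-1}\pi_t(Y_{t-1},B)\big]=m^q_{t-1}\pi_t(B).
\]
By Lemma \ref{balance}, $v^q\in\cR$.

\smallskip
(ii) Let $v=(\mu,m)\in\cR$, and let $a_t:S\to[0,1]$ be a Borel density of $m_t$ with respect to $\mu_t+m_t$. We may take $a_t=0$ outside $S_D$, and $a_T=0$. Then $q_t=\prod_{s\le t}a_s(Y_s)$ is a survival process. Since $q_t=q_{t-1}a_t(Y_t)$, we have
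\[
m^q_t=a_t\cdot(\mu^q_t+m^q_t),\qquad\text{just as}\qquad m_t=a_t\cdot(\mu_t+m_t).
\]
Both $v$ and $v^q$ also satisfy \eqref{flow}. These relations determine $\mu_t+m_t$, and then $m_t$, by induction on $t$. Hence $v=v^q$.

\smallskip
(iii) Take $q$ from (ii). Equip $\Omega\times(0,1]$ with $\overline\PP=\PP\otimes\mathrm{Leb}$ and the filtration $\mathcal F_t\otimes\mathcal B((0,1])$, and complete both. The second coordinate $\xi$ is independent of $\mathcal F$, so $Y$ remains a Markov chain with the same initial law and kernels. Define
\[
\tau=\min\{t\in I:q_t<\xi\}.
\]
This is a stopping time. It satisfies $\tau\le T\wedge\tau_D$, because $q_t=0$ whenever $t=T$ or $X_t\notin D$. Finally, $\{t<\tau\}=\{\xi\le q_t\}$ and $\{\tau=t\}=\{q_t<\xi\le q_{t-1}\}$. Integrating out $\xi$ gives
\[
\overline\PP(Y_t\in B,\ t<\tau)=m_t(B),\qquad \overline\PP(Y_t\in B,\ \tau=t)=\mu_t(B).
\]
Taking $B$ of the form $B'\times\{u\}$ and dividing by $p_t(u)$ proves the claim.
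\end{proof}

\end{document}
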